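# Sharp Conditions for Central Limit Theorems and Confidence Intervals for Scrambled Sobol' Points with Square-Integrable Integrands

Claude

*Autonomous unpublished manuscript*

The error of a randomized quasi-Monte Carlo method is usually assessed from $r$ independent randomizations of $m$ points. The known general rules for choosing $(m,r)$ restrict the integrand, and they ask for more randomizations as the method gets better. This paper treats all square-integrable integrands, for base-2 Sobol' and Niederreiter sequences in any fixed dimension. Let $v(m)$ be $m$ times the variance from one randomization. Under nested scrambling with $r\to\infty$, a central limit theorem and a valid interval follow if $v(\epsilon mr)/v(m)\to0$ for every $\epsilon>0$. No weaker condition on $v$ suffices. Suppose the standard deviation decays as a power of $m$, faster than for Monte Carlo, and a budget $n$ is split as $(n^c,n^{1-c})$. The critical value of $c$ is then $1$ for nested scrambling, $1/2$ for linear scrambling, and $0$ for a digital shift. For linear scrambling we also obtain a guarantee that needs no central limit theorem. If $r$ outgrows a certain power of $\ln n$, the usual interval with $2.42$ in place of $1.96$, widened by a Walsh approximation error, has asymptotic coverage at least 95%, uniformly over square-integrable integrands. Some such widening is unavoidable in general. It can be omitted for every $c\in(0,1)$ when the ordered Walsh coefficients follow a power law with exponent above $1/2$.

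Additional Key Words and Phrases: randomized quasi-Monte Carlo, scrambling, central limit theorems, confidence intervals

## 1 INTRODUCTION

Many simulation problems amount to computing an integral. Monte Carlo (MC) sampling delivers a confidence interval (CI) along with its estimate, but converges slowly. Randomized quasi-Monte Carlo (RQMC) tries to keep the interval while gaining speed. It splits a budget of $n$ evaluations into $r$ independent randomizations of $m$ evenly spread points, and treats the $r$ results as an ordinary sample. Accuracy favors a large $m$, while the interval needs a large $r$.

One randomization need not give a nearly Gaussian error [15]. A central limit theorem (CLT) with $r$ fixed is known for nested scrambling of nets with quality parameter $0$ and smooth integrands [17], and for related constructions [2, 12]. Nakayama and Tuffin [19] therefore ask how fast $r$ must grow with $m$ to secure a CLT and an asymptotically valid CI (AVCI).

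Suppose one randomization has standard deviation $\sigma_m=m^{-\alpha_*+o(1)}$, and let $(m,r)=(n^c,n^{1-c})$. They obtain a CLT for $c<1/(2\alpha_*+1)$ if the integrand is bounded, and for $c<1/(2\alpha_*-1)$ if it has bounded Hardy–Krause variation (BVHK). For an integrand that is only square integrable, they keep $m$ fixed. None of these choices gives an error of smaller order than $n^{-1}$. They can do better only by assuming a moment bound, which they examine numerically, and they ask whether their conditions can be weakened.

We answer this for base-2 Sobol' and Niederreiter sequences, with the dimension fixed and $m$ a power of 2.

- **Nested scrambling.** Square integrability and the curve $m\mapsto\sigma_m$ are all that is needed. Roughly, the CI is valid whenever one run using a small fixed fraction of the budget would be far more accurate than the replicated estimator. This is the weakest possible condition on the curve (Theorem 3.2). It admits every $c<1$ when $\alpha_*>1/2$.
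- **Linear scrambling and digital shifts.** Linear scrambling has the same variance as nested scrambling, but its threshold is $c=1/2$. For digital shifts of Sobol' points, the CLT thresholds of [19] cannot be improved (Section 5).
- **Linear scrambling beyond the CLT.** Once $r$ outgrows a power of $\ln n$, the usual interval has guaranteed asymptotic coverage for every square-integrable integrand, after two changes. The critical value is raised, and a Walsh approximation error is added to the half-width (Theorem 4.2).

The last result concerns the method recommended as a default in [21]. Experiments show that Student intervals are surprisingly reliable for it [16]. The explanations we know of assume smooth integrands. Pan and Owen [25] bound the skewness. Pan [23] proves asymptotic symmetry, and hence validity of quantile intervals with $r$ fixed, for a class of infinitely differentiable integrands. We borrow the idea of splitting the error into a symmetric part and a remainder. In our argument the symmetry comes from the independence of the scrambling matrices across coordinates, so smoothness plays no role.

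Two other lines of work are related. Finite-sample intervals are available when bounds on the integrand are known [14]. Our condition on $\sigma_m$ is similar in spirit to the cone conditions of [13] and to self-similarity conditions for adaptive confidence bands [10].

Section 2 sets up the problem. Section 3 gives the conditions for a CLT, and Section 4 treats linear scrambling without one. Section 5 specializes to $m\approx n^c$, and Section 6 concludes. All proofs are in Appendix A.

## 2 NOTATION/FRAMEWORK

We estimate $\mu=\int_{[0,1)^s}h(u)\,\mathrm du$, where $s\ge1$ is fixed and $h\in\mathcal L^2$. We write $\Phi$ for the standard normal distribution function and $\|\cdot\|_p$ for $\mathcal L^p$ norms of functions and random variables. For a vector $d$ of nonnegative integers, $|d|=d_1+\dots+d_s$.

### 2.1 Digital Sequences and Walsh Functions

We identify a coordinate $u_j$ with its binary digits $u_{j,1},u_{j,2},\dots$, and write $\oplus$ for digitwise addition modulo 2. Let $\xi_0,\xi_1,\dots$ be a base-2 digital sequence with generating matrices $G_1,\dots,G_s$. We always use its first $m=2^q$ points. Let $G(d,q)$ be the matrix formed by stacking the first $d_j$ rows of each $G_j$ and keeping the first $q$ columns.

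A *frequency* $k$ is an array of bits $k_{j,a}$, finitely many of them nonzero. Its Walsh function is $\mathrm{wal}_k(u)=(-1)^{\sum k_{j,a}u_{j,a}}$, and $\hat h(k)=\int h\,\mathrm{wal}_k$. The *level* of $k$ is the vector $\ell$ in which $\ell_j$ is the largest $a$ with $k_{j,a}=1$, or $0$ if there is none. Let $\Lambda_\ell$ be the set of frequencies of level $\ell$, and let $h_\ell=\sum_{k\in\Lambda_\ell}\hat h(k)\mathrm{wal}_k$. Define
$$D_m=\{k\ne0:\mathrm{wal}_k(\xi_i)=1\text{ for all }i<m\},\qquad p_\ell=|D_m\cap\Lambda_\ell|/|\Lambda_\ell|.$$

### 2.2 Randomizations

One randomization gives the unbiased estimator
$$A_m=\frac1m\sum_{i=0}^{m-1}h\big(\pi(\xi_i\oplus\Delta)\big).$$
Here $\Delta$ is uniform on $[0,1)^s$, and $\pi$ replaces each digit $u_{j,a}$ by $u_{j,a}\oplus\phi_{j,a}(u_{j,1},\dots,u_{j,a-1})$. The random Boolean functions $\phi_{j,a}$ are independent of each other and of $\Delta$. We consider three cases.

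- *Digital shift:* every $\phi_{j,a}$ is zero.
- *Linear scrambling:* each $\phi_{j,a}$ is a uniformly random linear form. This is the matrix scramble of [18] combined with a digital shift.
- *Nested scrambling:* the values of each $\phi_{j,a}$ are 4-wise independent fair bits. This includes Owen's scramble [20], where they are fully independent. It also includes uniformly random polynomials of degree at most 2, which need far less storage.

Let $\sigma_m^2=\mathrm{Var}[A_m]$. We call
$$v(m)=m\sigma_m^2$$
the *variance curve*, and put $v(x)=v(2^{\lfloor\log_2x\rfloor})$ for real $x\ge1$. For MC this curve would be constant.

Let $\widehat\mu$ and $\widehat\sigma^2$ be the sample mean and unbiased sample variance of $r$ independent copies $X_1,\dots,X_r$ of $A_m$. The CLT is the statement that $\sqrt r(\widehat\mu-\mu)/\sigma_m$ converges in distribution to $\Phi$. AVCI means that
$$\mathbb P\big(|\widehat\mu-\mu|\le z\widehat\sigma/\sqrt r\big)\to2\Phi(z)-1\qquad\text{for every }z>0.$$

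### 2.3 Assumptions and Preliminary Results

The first assumption holds throughout, and the second in all limits as $n\to\infty$.

**Assumption 1.** *There is an integer $t\ge0$ such that the rows of $G(d,q)$ are linearly independent whenever $|d|\le q-t$, and its columns are linearly independent whenever $|d|\ge q+t$.*

**Assumption 2.** *The budget $n$ tends to infinity through integers $n=m_nr_n$, where $m_n$ is a power of 2 and $r_n\to\infty$.*

Sobol' and generalized Niederreiter sequences in base 2 satisfy Assumption 1. To see this, let $e_j$ be the degree of the $j$-th base polynomial. Then $G(d,|d|)$ is nonsingular whenever each $d_j$ is a multiple of $e_j$ ([28, Theorem 1]; see also [27, Theorem 2.8]). Rounding each $d_j$ up or down to such a multiple gives the assumption with $t=\sum_j(e_j-1)$. Our counterexamples also use $G_1=I$, which holds for Sobol' sequences.

We often drop the subscript $n$. The letter $C$ denotes positive constants that depend only on $s$ and $t$ and may change from line to line. We put $\Gamma=2^{t+s}$. The first lemma is essentially known [18, 20, 24].

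**Lemma 2.1.** *(a) Either $p_\ell=0$ or $1/m\le p_\ell\le\Gamma/m$. If $2^{|\ell|}\ge\Gamma m$, then $p_\ell=1/m$.*

*(b) Under linear or nested scrambling, $\sigma_m^2=\sum_\ell p_\ell\|h_\ell\|_2^2$.*

The sets $D_m$ decrease to the empty set. Hence, for both scrambles, $v$ is within a factor $\Gamma$ of the curve $\sum_{\ell:p_\ell>0}\|h_\ell\|_2^2$, which is nonincreasing and tends to 0.

**Lemma 2.2.** *(a) Under nested scrambling,*
$$\|A_m-\mu\|_4^2\le C\sum_\ell(2^{|\ell|}/m)^{1/2}\,p_\ell\|h_\ell\|_2^2 .$$

*(b) Let $N\ge m$, and suppose $h_\ell=0$ whenever $2^{|\ell|}\ge\Gamma N$. Then $\mathbb E(A_m-\mu)^4$ is at most $C(N/m)\sigma_m^4$ under nested scrambling, and at most $C(N/m+m)\sigma_m^4$ under linear scrambling.*

## 3 GENERAL CONDITIONS FOR A CENTRAL LIMIT THEOREM

Let $K_{m,r}$ be the larger of the Kolmogorov distances from $\Phi$ of $\sqrt r(\widehat\mu-\mu)/\sigma_m$ and of $T=\sqrt r(\widehat\mu-\mu)/\widehat\sigma$. We set $T=0$ if $\widehat\sigma=0$. The coverage error of the CI is then at most $4K_{m,r}$.

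**Theorem 3.1.** *Let $h\in\mathcal L^2$, $\sigma_m>0$, $r\ge2$ and $n=mr$. Under nested scrambling, for every power of two $N\ge m$,*
$$K_{m,r}\le C\left(\sqrt{\frac Nn}+\frac{v(N)}{v(m)}\right).\tag{1}$$
*Under linear scrambling, the same bound holds with the extra term $C\sqrt{m/r}$.*

The integrand enters (1) only through two variances. The bound suggests the condition
$$\frac{v(\epsilon n)}{v(m_n)}\to0\qquad\text{for every }\epsilon>0.\tag{2}$$

**Theorem 3.2.** *(a) Let $h\in\mathcal L^2$ have a positive variance curve satisfying (2). Then the CLT and AVCI hold under nested scrambling. They hold under linear scrambling if also $r_n/m_n\to\infty$.*

*(b) Let $G_1=I$, and let $v$ be any positive nonincreasing sequence on the powers of 2 with limit 0. There is an $h\in\mathcal L^2$ that has variance curve $v$ under both scrambles, and for which the CLT fails along every allocation violating (2).*

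*(c) Let $G_1=I$ and $h(u)=u_1$. Under linear scrambling, the CLT holds if and only if $r_n/m_n\to\infty$.*

Thus, for nested scrambling of Sobol' points, (2) is necessary and sufficient for the CLT to hold for all integrands sharing a given nonincreasing variance curve. An individual integrand may do better.

### 3.1 Corollary of Theorem 3.1

When the variance curve decays steadily, $r_n$ may grow arbitrarily slowly.

**Corollary 1.** *Under nested scrambling, suppose there are $B<\infty$ and $\alpha>1/2$ such that*
$$0<v(2^Lm)\le B\,2^{-(2\alpha-1)L}v(m)\qquad\text{for all }m\text{ and all integers }L\ge0.\tag{3}$$
*Then $\sup_mK_{m,r}=O(r^{-(2\alpha-1)/(4\alpha-1)})$. If $\alpha>3/4$, then the kurtosis of $A_m$ is bounded in $m$, and $\sup_mK_{m,r}=O(r^{-1/2})$.*

Condition (3) holds whenever $\sigma_m=\Theta(m^{-\alpha'}(\ln m)^b)$ with $\alpha'>\alpha$. Bounded kurtosis is the moment condition (22) of [19] with $d=2$.

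The corollary applies even when one randomization has no Gaussian limit. Take $h(u)=u_1^{-\theta}$ with $0<\theta<1/2$, $G_1=I$, and Owen's scramble. Then $m^{1-\theta}(A_m-\mu)$ is the centered version of $\sum_{i=0}^{m-1}(i+U_i)^{-\theta}$, with independent uniform $U_i$. Its limit has a power tail, yet (3) holds with $\alpha=1-\theta$.

## 4 CONFIDENCE INTERVALS WITHOUT A CENTRAL LIMIT THEOREM

This section concerns linear scrambling. By Theorem 3.2(c), the CLT can require more randomizations than points even for a linear integrand. The cause is rare large errors. The next result shows that, apart from the effect of fine detail in $h$, these errors are nearly symmetric. Put $J=(q+2)^s$.

**Proposition 4.1.** *Let $h$ have at most $\rho m$ nonzero Walsh coefficients with $k\neq0$, where $\rho\ge1$. Under linear scrambling, let $Y=A_m-\mu$ and $\nu=\mathbb E\min(Y^2,1)$. There is a constant $C_0=C_0(s,t)$ such that, if $C_0\rho\nu J^4<1$, then*
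$$|\mathbb EF(Y)-\mathbb EF(-Y)|\le CJ\nu\,(\rho J\nu)^{1/(14s)}$$
*for every $F$ that is bounded by 1 together with its first three derivatives.*

To handle a general $h$, we truncate its Walsh series.

**Assumption 3.** *There are numbers $\kappa_n\le r_n$ with $\kappa_n/(\ln n)^{15s^2}\to\infty$.*

Let $h_1^*\ge h_2^*\ge\cdots$ be the values $|\hat h(k)|$, $k\ne0$, in decreasing order, and define
$$\delta_n=\delta_n(h)=\Big(\frac1n\sum_{i>n/\kappa_n}(h_i^*)^2\Big)^{1/2}.$$
This is the root-mean-square error (RMSE) of an ideal method: MC with $n$ points, after the $n/\kappa_n$ largest Walsh terms have been subtracted exactly. For instance, if $h$ has continuous mixed derivatives of order up to $d$ in each variable, the bounds in [22, Section 3.1] give $\delta_n=O((n/\kappa_n)^{-d+\epsilon}n^{-1/2})$ for every $\epsilon>0$.

Let $C_*=[4(1-\Phi(\sqrt2))]^{-1}\approx3.178$.

**Theorem 4.2.** *Under linear scrambling and Assumption 3, for every $z>0$ and every sequence $\omega_n\to\infty$,*
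$$\limsup_{n\to\infty}\ \sup_{h\in\mathcal L^2}\ \mathbb P\Big(|\widehat\mu-\mu|>\frac{z\widehat\sigma}{\sqrt{r_n}}+\omega_n\delta_n(h)\Big)\le2C_*(1-\Phi(z)).\tag{4}$$

The right side is below $0.05$ for $z=2.42$, and below $0.16$ for $z=1.96$. The factor $C_*$ comes from comparing sums of random signs with a Gaussian [3]. Such sums govern Student's statistic for symmetric data [7].

The term $\omega_n\delta_n$ cannot be replaced by $o(\delta_n)$, for the reason found in [1]. Let $h$ be the indicator of $\{u_1<1/(Bn)\}$, with $B$ large. With probability at least $1-1/B$, all $n$ evaluations vanish. Then $\widehat\sigma=0$, while the error is $1/(Bn)\ge\delta_n/\sqrt B$.

The term can be dropped when the reported standard error dominates it, that is, when
$$\delta_n>0\quad\text{and}\quad\frac{\widehat\sigma/\sqrt{r_n}}{\delta_n}\to\infty\ \text{ in probability}.\tag{5}$$
In that case Hartigan's subsampling method [11] also removes the factor $C_*$.

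**Theorem 4.3.** *Under linear scrambling and Assumption 3, let $h\in\mathcal L^2$ satisfy (5).*

*(a) For every $z>0$, $\limsup_n\mathbb P(|\widehat\mu-\mu|>z\widehat\sigma/\sqrt{r_n})\le2C_*(1-\Phi(z))$.*

*(b) Fix $b\ge2$. Independently of the data, draw $b$ independent uniformly random subsets of $\{1,\dots,r_n\}$, and average the $X_i$ over each. The interval from the smallest to the largest average contains $\mu$ with probability tending to $(b-1)/(b+1)$.*

## 5 ANALYSIS WHEN $(m_n,r_n)\approx(n^c,n^{1-c})$

We now suppose that $\ln m_n/\ln n\to c\in(0,1)$. The following is the hypothesis used in [19, Section 5].

**Assumption 4.** *Along the powers of 2, $-\ln\sigma_m/\ln m\to\alpha_*\in(1/2,\infty)$.*

Under this assumption, the RMSE of $\widehat\mu$ is $n^{-1/2-c(\alpha_*-1/2)+o(1)}$. The ratio in (2) is $n^{-(2\alpha_*-1)(1-c)+o(1)}$, so Theorem 3.2(a) gives the next result at once.

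**Corollary 2.** *Let $h\in\mathcal L^2$ satisfy Assumption 4. The CLT and AVCI hold for every $c<1$ under nested scrambling, and for every $c<1/2$ under linear scrambling.*

For a digital shift, [19, Corollaries 2–4] verify the Lindeberg condition when $c<1/(1+\theta_*)$. Here
$$\theta_*=2\alpha_*-2\ \text{ for BVHK},\qquad\theta_*=2\alpha_*\ \text{ for }\mathcal L^\infty,\qquad\theta_*=2\alpha_*(1+2/b)\ \text{ for }\mathcal L^{2+b}.$$
By inequality (10) below, the Lindeberg condition also gives AVCI. None of these ranges can be extended.

**Proposition 5.1.** *Let $G_1=I$ and $\alpha_*>1/2$. In each case below, some integrand satisfying Assumption 4 with this $\alpha_*$ violates both the CLT and AVCI.*

*(a) Linear scrambling, any $c>1/2$, and $h\in\mathcal L^\infty$.*

*(b) Digital shift, any $c>0$, and $h\in\mathcal L^2$.*

*(c) Digital shift, any $c>1/(1+\theta_*)$, and $h$ in the class that defines $\theta_*$ (with $\alpha_*>1$ for BVHK).*

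Table 1 collects the results. As an example, take $\alpha_*=3/2$. For BVHK integrands, [19, Corollary 7] secures an AVCI with RMSE about $n^{-5/6}$. Under nested scrambling, Corollary 2 gives about $n^{-3/2}$ and needs only $h\in\mathcal L^2$.

| Randomization | Integrands | Critical $c$ | RMSE exponent at that $c$ |
|---|---|---|---|
| Digital shift | $\mathcal L^2$ | $0$ | $1/2$ |
| Digital shift | $\mathcal L^\infty$ | $1/(2\alpha_*+1)$ | $2\alpha_*/(2\alpha_*+1)$ |
| Digital shift | BVHK | $1/(2\alpha_*-1)$ | $1$ |
| Linear scrambling | $\mathcal L^2$ or $\mathcal L^\infty$ | $1/2$ | $(2\alpha_*+1)/4$ |
| Nested scrambling | $\mathcal L^2$ | $1$ | $\alpha_*$ |

Table 1. Exact thresholds for Sobol' points under Assumption 4. Below the critical $c$, the CLT and AVCI hold for every integrand in the class. Above it, both fail for some integrand.

For linear scrambling with $c>1/2$, the variance curve no longer settles the matter. A power law for the Walsh coefficients can take its place.

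**Corollary 3.** *Under linear scrambling, suppose $-\ln h_i^*/\ln i\to\beta\in(1/2,\infty)$, and take $\kappa_n=(\ln n)^{16s^2}$. Then (5) and both conclusions of Theorem 4.3 hold for every $c\in(0,1)$. Assumption 4 is not needed.*

## 6 CONCLUSIONS

The number of randomizations needed for a valid interval depends strongly on how the points are randomized. For digital shifts, the tradeoffs found in [19] between regularity and speed are real. For nested scrambling of the sequences considered here, they disappear under Assumption 4. Linear scrambling can lose the CLT beyond $c=1/2$, but approximate symmetry still protects the interval in the sense of Theorem 4.2.

Several limitations remain. Our constants grow exponentially in $s$ and $t$, so the bounds do not certify a particular small $r$. Conditions (2) and (5) concern detail of $h$ that the sample may miss, so they cannot be verified from the output alone. We do not know whether Assumption 3 can be relaxed to $\kappa_n\to\infty$, or whether the factor $C_*$ in (4) can be reduced.

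## A PROOFS

Write $\mathbb E_\Delta$ for expectation given $\pi$. The map $\pi$ preserves measure. The average of $\mathrm{wal}_k$ over the first $m$ points is 1 on $D_m\cup\{0\}$ and 0 elsewhere. Hence, in $\mathcal L^2$,
$$A_m-\mu=\sum_{k\in D_m}\widehat{h\circ\pi}(k)\,\mathrm{wal}_k(\Delta).\tag{6}$$

Under linear scrambling, $\pi(u)=Mu$ with $M=(M_1,\dots,M_s)$. The $M_j$ are independent lower triangular matrices, with unit diagonal and independent fair bits below it. The transpose $M^\top$ permutes each $\Lambda_\ell$. With $D'=\{k:M^\top k\in D_m\}$, equation (6) becomes
$$A_m-\mu=\sum_{k\in D'}\hat h(k)\,\mathrm{wal}_k(M\Delta),\tag{7}$$
where $M\Delta$ is uniform and independent of $M$.

**Proof of Lemma 2.1.** (a) Let $\ell\ne0$ and $d_j=\max(\ell_j-1,0)$. A nonzero frequency lies in $D_m$ exactly when the rows of the $G_j$ that it selects sum to zero on the first $q$ columns. Within $\Lambda_\ell$, the free bits correspond to the rows of $G(d,q)$. So $p_\ell$ is 0 or $2^{-\operatorname{rank}G(d,q)}$, and it is $2^{-q}$ if the rank is $q$.

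If $|\ell|\ge q+t+s$, then $|d|\ge q+t$ and the rank is $q$. If $p_\ell>0$, the rows of $G(\ell,q)$ are dependent, so $|\ell|>q-t$. The rank of $G(d,q)$ is then at least $\min(|d|,q-t)\ge q-t-s$.

(b) Consider linear scrambling, and let $k\in\Lambda_\ell$. Condition on all rows except row $\ell_j$ of $M_j$, for each $j$ with $\ell_j>0$. Then $M^\top k$ is uniform on $\Lambda_\ell$. If $k'\ne k$ is also in $\Lambda_\ell$, the conditioning determines whether $k\oplus k'\in D'$. Since $D'\cup\{0\}$ is a group,
$$\mathbb P(k\in D')=p_\ell,\qquad\mathbb P(k,k'\in D')\le p_\ell\,\Gamma/m\le\Gamma p_\ell^2.\tag{8}$$
The variance formula follows from (7).

For nested scrambling, expand $h_\ell=\sum_I\beta_IH_I$ in orthonormal Haar functions. Here $I=\prod_jI_j$ runs over the $|\Lambda_\ell|$ dyadic boxes with sides $2^{-d_j}$, and
$$H_I(u)=|\Lambda_\ell|^{1/2}\,1_I(u)\prod_{j:\ell_j>0}(-1)^{u_{j,\ell_j}}.$$
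The map $\pi$ permutes these boxes, in a way determined by the $\phi_{j,a}$ with $a<\ell_j$. Thus $h_\ell\circ\pi$ again has level $\ell$. For $k\in\Lambda_\ell$,
$$\widehat{h\circ\pi}(k)=|\Lambda_\ell|^{-1/2}\sum_I\pm\beta_{\pi(I)}\prod_{j:\ell_j>0}(-1)^{\phi_{j,\ell_j}(I_j)},$$
where the signs $\pm$ are deterministic.

Condition on the permutation of the boxes. The products of random signs are then orthonormal. Moreover, if $\eta_i$ are 4-wise independent fair signs, independent of variables $Z_i$, then
$$\mathbb E\Big(\sum\eta_iZ_i\Big)^4\le3\,\mathbb E\Big(\sum Z_i^2\Big)^2\le3\Big(\sum\|Z_i\|_4^2\Big)^2.$$
Applying this in one coordinate at a time gives
$$\mathbb E\,\widehat{h\circ\pi}(k)^2=\frac{\|h_\ell\|_2^2}{|\Lambda_\ell|},\qquad\big\|\widehat{h\circ\pi}(k)\big\|_4^2\le3^{s/2}\frac{\|h_\ell\|_2^2}{|\Lambda_\ell|}.\tag{9}$$
The variance formula follows from (6). ■

The next lemma uses Bonami's two-point argument [6].

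**Lemma A.1.** *Let $f=\sum_kb(k)\mathrm{wal}_k$ be a finite sum with $N_\ell$ terms of level $\ell$. Put $V_\ell=\sum_{k\in\Lambda_\ell}b(k)^2$ and $Q_\ell=\sum b(k)^2b(k')^2$, the latter sum running over ordered pairs $k\ne k'$ in $\Lambda_\ell$. Then*
$$\|f\|_4^2\le3^s\sum_\ell\big(V_\ell+\sqrt{N_\ell Q_\ell}\big).$$

**Proof.** Let $\eta=(-1)^{u_{j,a}}$, and let $f_1,f_2$ be functions that do not depend on the digit $u_{j,a}$. Then
$$\|f_1+\eta f_2\|_4^4=\int(f_1^4+6f_1^2f_2^2+f_2^4)\le\big(\|f_1\|_4^2+3\|f_2\|_4^2\big)^2.$$
Use this to separate the terms with the largest $\ell_1$ from the rest, and repeat. Then do the same in each of the other coordinates. This gives $\|f\|_4^2\le3^s\sum_\ell\|f_\ell\|_4^2$.

Finally, Parseval's identity for $f_\ell^2$ and the Cauchy–Schwarz inequality give
$$\|f_\ell\|_4^4=V_\ell^2+\sum_{k''\ne0}\Big(\sum_{k,k'\in\Lambda_\ell:\,k\oplus k'=k''}b(k)b(k')\Big)^2\le V_\ell^2+N_\ell Q_\ell.\qquad■$$

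**Proof of Lemma 2.2.** By truncation and Fatou's lemma, we may assume that $h$ has finitely many levels. Apply Lemma A.1 to (6) given $\pi$, and then Minkowski's inequality over $\pi$. With $V=\sum_\ell V_\ell$ and $N_\ell\le\Gamma2^{|\ell|}/m$, we get
$$\|A_m-\mu\|_4^2\le3^s\Big(\|V\|_2+\sum_\ell\big(\Gamma2^{|\ell|}/m\big)^{1/2}(\mathbb EQ_\ell)^{1/2}\Big).$$

Under nested scrambling, (9) gives $\|V_\ell\|_2\le3^{s/2}p_\ell\|h_\ell\|_2^2$. Also $Q_\ell\le V_\ell^2$, and $\Gamma2^{|\ell|}/m\ge1$ whenever $p_\ell>0$. This proves (a) and the first half of (b).

Under linear scrambling, (8) gives $\mathbb EQ_\ell\le\Gamma p_\ell^2\|h_\ell\|_2^4$. Moreover $V\le\sum_{\ell:p_\ell>0}\|h_\ell\|_2^2\le m\sigma_m^2$ and $\mathbb EV=\sigma_m^2$. Hence $\mathbb EV^2\le m\sigma_m^4$, which completes (b). ■

**Proof of Theorem 3.1.** Let $Z=(A_m-\mu)/\sigma_m$ and $\psi(x)=\min(x^2,|x|^3/\sqrt r)$. For i.i.d. data with finite positive variance, the Berry–Esseen bounds for the normalized sum [26, Chapter 5] and for Student's statistic [4] state that
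$$K_{m,r}\le C\,\mathbb E\psi(Z),\tag{10}$$
with an absolute constant. (Dividing by $r$ instead of $r-1$ in $\widehat\sigma^2$ changes the distance by $O(1/r)$, and the right side is at least of order $r^{-1/2}$.)

Write $Z=Z'+Z''$, where $Z'$ comes from the levels with $2^{|\ell|}<\Gamma N$. Lemma 2.1, applied at size $m$ and at size $N$, gives $\mathbb EZ'^2\le1$ and
$$\mathbb EZ''^2\le\frac\Gamma{v(m)}\sum_{2^{|\ell|}\ge\Gamma N}\|h_\ell\|_2^2\le\Gamma\frac{v(N)}{v(m)}.$$
Since $\psi(x+y)\le8\psi(x)+8\psi(y)$ and $\mathbb E|Z'|^3\le(\mathbb EZ'^4)^{1/2}$,
$$\mathbb E\psi(Z)\le8(\mathbb EZ'^4/r)^{1/2}+8\,\mathbb EZ''^2.$$
Lemma 2.2(b) bounds the first term. ■

**Proof of Theorem 3.2.** (a) Take $N=2^{\lfloor\log_2\epsilon n\rfloor}$, which exceeds $m$ for large $n$. Theorem 3.1 gives $\limsup K_{m,r}\le C\sqrt\epsilon$, and $\epsilon$ is arbitrary.

For (b) and (c), recall that the CLT for i.i.d. rows implies the Lindeberg condition [5, Section 27]. Splitting at $|A_m-\mu|=x\sigma_m\sqrt r$ and letting $x\downarrow0$, we see that the CLT implies
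$$\mathbb E[(A_m-\mu)^2;E_n]=o(\sigma_m^2)\qquad\text{whenever }\mathbb P(E_n)=O(1/r).\tag{11}$$

(b) Let $H_a$ be the normalized Haar function supported on $[0,2^{1-a})$. Put
$$h(u)=\sum_{a\ge1}\beta_aH_a(u_1),\qquad\beta_a^2=v(2^{a-1})-v(2^a).$$
The first coordinates of the randomized points occupy each dyadic interval of length $1/m$ once. Let $U$ be the one in $[0,1/m)$. It is uniform there, because every point is marginally uniform. The terms with $a\le q$ average to zero, so
$$A_m-\mu=m^{-1}\sum_{a>q}\beta_aH_a(U),\qquad\sigma_m^2=v(m)/m.$$

Take $N$ as in (a), and let $E_n=\{U<1/N\}$. This event has probability at most $2/(\epsilon r)$. On $[0,1/N)$, the $H_a$ with $2^a\le N$ are constant, while the others are supported there and have mean zero. So the left side of (11) is at least $v(N)/m$. Hence (11) implies (2).

(c) For $\alpha>1/2$, consider the bounded integrand
$$h(u)=\sum_{a\ge1}\beta_a(-1)^{u_{1,a}},\qquad\beta_a=2^{-(\alpha-1/2)a}.\tag{12}$$
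For $\alpha=3/2$ it equals $1-2u_1$. Term $a$ appears in (7) exactly when the first $q$ entries of row $a$ of $M_1$ vanish. This never happens for $a\le q$. For $a>q$ it happens independently with probability $1/m$.

Hence $\sigma_m^2=m^{-2\alpha}/(2^{2\alpha-1}-1)$, so (2) holds and (a) gives sufficiency. The event that term $q+1$ appears has probability $1/m$, and it contributes at least $(1-2^{1-2\alpha})\sigma_m^2$ to the variance. So (11) fails along any subsequence with $r=O(m)$. ■

**Proof of Corollary 1.** For the first claim, take $N/m$ within a factor 2 of $r^{1/(4\alpha-1)}$ in (1).

For the second, use Lemma 2.2(a). The levels with $2^{|\ell|}<\Gamma m$ contribute at most $C\sigma_m^2$. By Lemma 2.1, those with $2^{|\ell|}=\Gamma2^Lm$ contribute at most
$$C2^{L/2}v(2^Lm)/m\le CB\,2^{(3/2-2\alpha)L}\sigma_m^2.$$
These bounds are summable when $\alpha>3/4$, so the kurtosis is bounded. Now apply (10). ■

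Proposition 4.1 needs two more lemmas. For a Walsh polynomial $h$, define
$$w(k)=\min(\hat h(k)^2,1),\qquad W=\sum_{k\in D'}w(k),\qquad\lambda=\mathbb EW.$$
Let $W_{j,a}$ be the part of $W$ coming from levels with $\ell_j=a$, and put
$$W^*=\min_{1\le j\le s,\ a\ge1}(W-W_{j,a}).$$
Flipping one digit of the shift in (7) reverses the sign of every term counted in $W_{j,a}$. So $W^*$ measures the weight that such a flip leaves out. The first lemma shows that this weight is rarely appreciable. It combines a stopping argument of Hoffmann-Jørgensen type with the Loomis–Whitney inequality.

**Lemma A.2.** *If $0<\lambda\le\zeta\le x/2$, then*
$$\mathbb P(W^*>x)\le(\lambda/\zeta)^{s/(s-1)}+4s\lambda\zeta/x^2,$$
*where the first term is omitted if $s=1$.*

**Proof.** Let $M_{-j}$ denote the matrices other than $M_j$, and let $E_j=\{\mathbb E[W\mid M_{-j}]>\zeta\}$. Then $\mathbb P(E_j)\le\lambda/\zeta$. The matrices are independent and $E_j$ does not depend on $M_j$. For $s\ge2$, the Loomis–Whitney inequality for product measures [9] therefore gives
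$$\mathbb P\Big(\bigcap_jE_j\Big)\le\prod_j\mathbb P(E_j)^{1/(s-1)}\le(\lambda/\zeta)^{s/(s-1)}.$$
For $s=1$, the event $E_1$ is empty.

It remains to bound $\mathbb P(W^*>x,\ E_j^c)$ for each $j$. Let $\mathcal F_a$ be generated by $M_{-j}$ and the first $a$ rows of $M_j$. Then $W_{j,a}$ is $\mathcal F_a$-measurable. If $k$ has $\ell_j=a\ge1$, then given $\mathcal F_{a-1}$ the $j$-th component of $M^\top k$ is uniform over level $a$. Hence
$$\mathbb E[W_{j,a}\mid\mathcal F_{a-1}]=\mathbb E[W_{j,a}\mid M_{-j}].\tag{13}$$

Let $a_*$ be the first $a\ge0$ with $W_{j,0}+\dots+W_{j,a}>x/2$. Then $\mathbb P(a_*<\infty)\le2\lambda/x$. On $E_j^c$ we have $W_{j,0}\le\zeta\le x/2$, so $a_*\ge1$. If also $W^*>x$, then $a_*<\infty$ and $\sum_{a>a_*}W_{j,a}>x/2$. By (13), on $E_j^c$ this last sum has conditional mean at most $\zeta$ given $\mathcal F_{a_*}$. Markov's inequality gives the bound $(2\lambda/x)(2\zeta/x)$. ■

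**Lemma A.3.** *Let $h,\rho,Y,\nu,F$ be as in Proposition 4.1, with no restriction on $\nu$.*

*(a) If $\rho\lambda\le1$, then $|\mathbb EF(Y)-\mathbb EF(-Y)|\le C\lambda(\rho\lambda)^{1/(14s)}$.*

*(b) There are $C_1,C_2\ge1$, depending only on $s$ and $t$, such that*
$$\nu\ge\frac1{C_1J}\min\Big(\lambda,\frac1{C_2\rho J^3}\Big).$$

**Proof.** Both claims are trivial if $\lambda=0$. Suppose $0<\rho\lambda\le1$, and put $\epsilon=(\rho\lambda)^{1/3}$ and $R=\rho/\epsilon\ge1$.

*A decomposition.* Call a level *crowded* if it has more than $R+1$ nonzero terms in (7). Write $Y=Y^{\mathrm L}+Y^{\mathrm C}+Y^{\mathrm S}$. Here $Y^{\mathrm L}$ collects the terms with $|\hat h(k)|>1$, $Y^{\mathrm C}$ collects the other terms in crowded levels, and $Y^{\mathrm S}$ collects the rest. This classification depends only on $M$.

A term in a crowded level has more than $R$ companions there, out of at most $\rho m$ candidates. Markov's inequality and (8) give
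$$\mathbb E(Y^{\mathrm C})^2\le\lambda\,\frac{\rho m\cdot\Gamma/m}R=\Gamma\lambda\epsilon.\tag{14}$$

Let $Q_\ell=\sum w(k)w(k')$, over ordered pairs $k\ne k'$ in $D'\cap\Lambda_\ell$, and let $H=\sum_\ell\sqrt{2RQ_\ell}$. By (8), $(\mathbb EQ_\ell)^{1/2}\le\sqrt\Gamma\,p_\ell\sum_{k\in\Lambda_\ell}w(k)$. Minkowski's inequality and Lemma A.1 give, respectively,
$$\mathbb EH^2\le2\Gamma R\lambda^2=2\Gamma\lambda\epsilon^2,\qquad\mathbb E_\Delta(Y^{\mathrm S})^4\le9^s\big(\mathbb E_\Delta(Y^{\mathrm S})^2+H\big)^2.\tag{15}$$
Note also that $\mathbb E_\Delta(Y^{\mathrm S})^2\le W$.

*Part (a).* Put $y=\lambda^{1/(14s)}$ and $g(x)=F(x)-F(-x)$. We may assume $y\le1/2$, since otherwise the claim holds with a large $C$. We split according to three events, all determined by $M$.

First suppose $W\le y^2$, so that $Y^{\mathrm L}=0$. We have $\mathbb E_\Delta Y=0$ and $|g(x)-2F'(0)x|\le\min(x^2,|x|^3)$. Therefore
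$$\big|\mathbb E[g(Y);W\le y^2]\big|\le8\,\mathbb E[|Y^{\mathrm S}|^3;W\le y^2]+8\,\mathbb E(Y^{\mathrm C})^2.$$
By the Cauchy–Schwarz inequality and (15), the first term is at most $C\lambda^{1/2}(y^2\lambda+\lambda\epsilon^2)^{1/2}$. With (14), this event contributes at most $C\lambda(y+\epsilon)$.

Next suppose $W>y^2$ and $W^*\le y^6$. Choose $(j,a)$ attaining $W^*$, and let $Y^\circ$ be the sum of the terms with $\ell_j=a$. Flipping digit $(j,a)$ of $M\Delta$ reverses the sign of $Y^\circ$, so $\mathbb E_\Delta g(Y^\circ)=0$. Every other term has $w(k)<1$, so $\mathbb E_\Delta(Y-Y^\circ)^2=W^*$. As $|g'|\le2$, we get $|\mathbb E_\Delta g(Y)|\le2y^3$. This event has probability at most $\lambda/y^2$, so it contributes at most $2\lambda y$.

On the remaining event, $W^*>y^6$. Apply Lemma A.2 with $x=y^6$ and $\zeta=y^{13}$. Since $\lambda=y^{14s}$, the first term of the bound is $\lambda y^{s/(s-1)}$ and the second is $4s\lambda y$. As $|g|\le2$, this event contributes at most $C\lambda y$.

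Since $y+\epsilon\le2(\rho\lambda)^{1/(14s)}$, part (a) follows.

*Part (b).* For any $Z$ with $0<\mathbb EZ^4<\infty$, the Cauchy–Schwarz inequality gives
$$\mathbb E\min(Z^2,1)\ge\mathbb E\frac{Z^2}{1+Z^2}\ge\frac{(\mathbb EZ^2)^2}{\mathbb EZ^2+\mathbb EZ^4}.\tag{16}$$
Take $Z=Y^{\mathrm L}+Y^{\mathrm S}$ and $V=\mathbb E_\Delta Z^2$. Suppose $H^2<\min(V,1)$. Then no level contains two terms of $Y^{\mathrm L}$, since that would force $H\ge2$. Lemma A.1 applied to $Y^{\mathrm L}$, together with (15), gives
$$\mathbb E_\Delta Z^4\le C(V+H)^2\le C(V^2+V).$$
By (16),
$$\mathbb E_\Delta\min(Z^2,1)\ge C^{-1}\big(\min(V,1)-H^2\big).$$
This inequality is trivial when $H^2\ge\min(V,1)$, so it always holds.

We have $V\ge W-\mathbb E_\Delta(Y^{\mathrm C})^2$ and $\min(Z^2,1)\le2\min(Y^2,1)+2(Y^{\mathrm C})^2$. Hence (14) and (15) yield
$$\nu\ge C^{-1}\,\mathbb E\min(W,1)-C\lambda\epsilon.\tag{17}$$

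To bound $\mathbb E\min(W,1)$, divide the frequencies into at most $(q+1)^s+s\le J$ classes. Each level with all $\ell_j\le q$ is one class. The other frequencies are grouped by the least $j$ with $\ell_j>q$. We claim that distinct $k,k'$ in one class satisfy
$$\mathbb P(k,k'\in D')\le\Gamma^2\,\mathbb P(k\in D')\,\mathbb P(k'\in D').\tag{18}$$

For a single level this follows from (8). In the class of index $j$, label the pair so that $k'$ has the larger or equal value of $\ell_j$, say $a>q$. One of the nonzero frequencies $k$ and $k\oplus k'$ does not involve row $a$ of $M_j$. It lies in $D'$ with probability at most $\Gamma/m$. Given all other rows, the first $q$ entries of row $a$ are uniform, so Assumption 1 shows that $k'\in D'$ with conditional probability at most $2^t/m$. The left side of (18) is thus at most $\Gamma^2/m^2$, and Lemma 2.1(a) gives the claim.

Some class contributes a part $W'$ of $W$ with mean $\lambda'\in[\lambda/J,1]$. By (18), $\mathbb EW'^2\le(1+\Gamma^2)\lambda'$. Then (16) with $Z^2=W'$ gives $\mathbb E\min(W,1)\ge\lambda/(CJ)$. Substituting in (17) proves (b) when $\rho\lambda\le1/(C_2J^3)$, for $C_2$ large enough.

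If $\lambda$ exceeds $1/(C_2\rho J^3)$, including the case $\rho\lambda>1$, scale $h$ down until equality holds. This can only decrease $\nu$, so (b) holds in general. ■

**Proof of Proposition 4.1.** Take $C_0=C_1C_2$. The hypothesis forces the minimum in Lemma A.3(b) to equal $\lambda$. Hence $\rho\lambda\le1$ and $\lambda\le C_1J\nu$. Now apply Lemma A.3(a). ■

**Proof of Theorem 4.2.** It suffices to treat an arbitrary sequence of integrands $h=h_n$. If $\delta_n=0$, replace it by a positive number so small that the probability in (4) changes by at most $1/n$. Below, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^r$.

*Truncation.* Write $Y_i=X_i-\mu=Y_i'+Y_i''$, where $Y_i'$ comes from the $\lfloor n/\kappa\rfloor$ largest Walsh terms. Let $S$, $S'$ and $S''$ be the corresponding sums over $i$, and put $\tau_0=r\delta_n$. The $Y_i''$ are independent and centered, so Lemma 2.1 gives
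$$\mathbb ES''^2=\mathbb E\|Y''\|^2\le\Gamma\tau_0^2.\tag{19}$$

*Choice of scale.* Since $J^{14s+1}=O((\ln n)^{15s^2})$, Assumption 3 lets us choose $B=B_n\to\infty$ with $(JB)^{14s+1}/\kappa\to0$. The function $\nu(\tau)=\mathbb E\min(Y_1'^2/\tau^2,1)$ is continuous, nonincreasing, and tends to 0. Let $\tau$ be the least number in $[\tau_0,\infty)$ with $r\nu(\tau)\le B$.

If $\tau>\tau_0$, then $\sum_i\min(Y_i'^2/\tau^2,1)$ has mean $B$ and variance at most $B$. So, whether or not $\tau>\tau_0$,
$$(\|Y'\|+\omega_n\tau_0)/\tau\to\infty\quad\text{in probability}.\tag{20}$$

*Symmetrization.* Proposition 4.1 applies to $Y_1'/\tau$ with $\rho=r/\kappa$, because $\rho\nu(\tau)J^4\le BJ^4/\kappa\to0$. Let $\Psi:\mathbb R^r\to\mathbb R$ be such that $\Psi$ and its first three derivatives in each single variable are bounded uniformly in $n$. Let $\eta_1,\dots,\eta_r$ be independent fair signs, independent of everything else. Replace $Y_i'$ by $\eta_iY_i'$ one index at a time, as in Lindeberg's method. This gives
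$$\big|\mathbb E\Psi(Y'/\tau)-\mathbb E\Psi(\eta Y'/\tau)\big|=O\big(JB\,(JB/\kappa)^{1/(14s)}\big)\to0.\tag{21}$$

*Coverage.* We have $\sqrt r\,\widehat\sigma\ge\|Y\|-|S|/\sqrt r$. The event in (4) therefore implies
$$(1+z/\sqrt r)\,|S|>z\|Y\|+\omega_n\tau_0.$$
Fix $z'\in(0,z)$. By (19) and (20), outside an event of probability $o(1)$ this implies
$$|S'|\ge z'\|Y'\|+(z'+1)\tau.\tag{22}$$

Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Use (21) with
$$\Psi(y)=\sum_\pm\chi\Big(\pm\sum_iy_i-z'\sqrt{1+\|y\|^2}\Big).$$
Then $\Psi(Y'/\tau)=1$ on (22), while $\Psi(y)\le1\{|\sum_iy_i|>z'\|y\|\}$. So the probability in (4) is at most
$$\mathbb P\Big(\Big|\sum_i\eta_iY_i'\Big|>z'\|Y'\|\Big)+o(1).$$
By [3], $\mathbb P(\sum_i\eta_ia_i\ge x)\le C_*(1-\Phi(x))$ whenever $\sum_ia_i^2\le1$. Apply this given $Y'$, and let $z'\uparrow z$. ■

**Proof of Theorem 4.3.** (a) By (5), we can choose $\omega_n\to\infty$ so slowly that $\omega_n\delta_n/(\widehat\sigma/\sqrt r)\to0$ in probability. Apply Theorem 4.2 with $z'<z$, and let $z'\uparrow z$.

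(b) We keep the notation of the previous proof, and first show that $r\nu(\tau_0)\to\infty$. Since $\|Y\|\ge\sqrt{r-1}\,\widehat\sigma$, (5) and (19) give $\|Y'\|/\tau_0\to\infty$ in probability. Suppose $r\nu(\tau_0)\le L$ along a subsequence. Then all $|Y_i'|\le\tau_0$ with probability at least $(1-L/r)^r\to e^{-L}$. Given that event, $\|Y'\|^2$ has mean at most $L\tau_0^2/(1-L/r)$, which is a contradiction. Hence $r\nu(\tau)=\min(B,r\nu(\tau_0))\to\infty$.

Let $I_1,\dots,I_b$ be the subsets, which are nonempty with probability tending to 1. Put $Z_l=\sum_{i\in I_l}\eta_iY_i'/\tau$. Esseen's concentration inequality [8] gives, for $L\ge1$,
$$\mathbb P\Big(\Big|\sum_i\eta_ia_i\Big|\le L\Big)\le CL\Big(\sum_i\min(a_i^2,1)\Big)^{-1/2}.$$
The sum $\sum_{i\in I_l}\min(Y_i'^2/\tau^2,1)$ has mean $r\nu(\tau)/2\to\infty$ and variance at most its mean. Therefore $|Z_l|\to\infty$ in probability.

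Let $T_0=\sum_i\eta_iY_i'/\tau$ and $T_l=T_0-2Z_l$. Given $Y'$, the variables $T_0,\dots,T_b$ are i.i.d. Ties have probability $o(1)$, since $\mathbb P(T_0=T_1)=\mathbb P(Z_1=0)$. All $Z_l$ are positive exactly when $T_0$ is the strict maximum, which has limiting probability $1/(b+1)$. The same holds for all $Z_l$ being negative.

It remains to transfer this to the data. Fix signs $\varsigma_1,\dots,\varsigma_b$ and $L\ge1$. As in (19), each $\sum_{i\in I_l}Y_i''$ has second moment at most $\Gamma\tau^2$. Hence
$$\mathbb P\Big(\varsigma_l\sum_{i\in I_l}Y_i>0\text{ for all }l\Big)\ge\mathbb E\prod_l\chi\Big(\varsigma_l\sum_{i\in I_l}Y_i'/\tau-L\Big)-\frac{b\Gamma}{L^2}.$$
Apply (21) given the subsets, and use $|Z_l|\to\infty$. The expectation is then at least $\mathbb P(\varsigma_lZ_l>0\text{ for all }l)-o(1)$. Since $L$ is arbitrary, the left side has the same asymptotic lower bound.

These lower bounds sum to $1-o(1)$ over the $2^b$ disjoint sign patterns, so each is an asymptotic equality. The interval misses $\mu$ exactly for the two constant patterns, whose total probability tends to $2/(b+1)$. ■

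**Proof of Proposition 5.1.** (a) Take (12) with $\alpha=\alpha_*$. Since $r/m\to0$, the CLT fails, as shown there.

Order the pairs (term $a$, randomization $i$) lexicographically. Let $(a_*,i_*)$ be the first pair for which the term appears in (7). Given this pair, the absolute values of all other appearing terms, over all randomizations, have expected sum at most
$$(r/m)\sum_{a\ge a_*}\beta_a=o(\beta_{a_*}).$$
So one error dominates the sum of all the others, and $|T|\to1$ in probability. Thus AVCI fails.

(b), (c) For $\theta>0$, let $L_a=\lceil\theta a\rceil$ and
$$h(u)=\sum_{a\ge1}2^{-\alpha_*a+L_a/2}(-1)^{u_{1,a}}\,1\{u_{1,a+1}=\dots=u_{1,a+L_a}=0\}.$$
The terms are orthogonal, with norms $2^{-\alpha_*a}$. Under a digital shift with $G_1=I$, the estimator averages over the first $q$ digits of $u_1$. This removes the terms with $a\le q$ and leaves the others unchanged. Hence $\sigma_m=\Theta(m^{-\alpha_*})$ and $\mathbb P(A_m\ne\mu)=O(m^{-\theta})$.

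If $\theta>(1-c)/c$, then all $r$ estimates equal $\mu$ with probability tending to 1. Both the CLT and AVCI then fail, which proves (b).

Up to constants, term $a$ has supremum $2^{(\theta/2-\alpha_*)a}$, variation $2^{(1+\theta/2-\alpha_*)a}$, and $\mathcal L^{2+b}$ norm $2^{(\theta b/(4+2b)-\alpha_*)a}$. In each case these are summable when $\theta<\theta_*$. If $c>1/(1+\theta_*)$, we can choose $\theta$ between $(1-c)/c$ and $\theta_*$, which proves (c). ■

**Proof of Corollary 3.** Assumption 3 holds for large $n$, and $\delta_n=n^{-\beta+o(1)}$. We use the notation of the proof of Theorem 4.2.

At most $m'=\Gamma m(q+t+s)^s$ frequencies have $2^{|\ell|}<\Gamma m$. For large $n$, the $m+m'$ largest terms all survive the truncation, and at least $m$ of them have $p_\ell=1/m$. So, for the truncated integrand divided by $\tau_0$,
$$r\lambda\ge r\min\big((h^*_{m+m'})^2/\tau_0^2,\,1\big)=\min\big(r^{2\beta-1+o(1)},\,r\big).$$
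Lemma A.3(b) gives
$$r\nu(\tau_0)\ge C^{-1}\min(r\lambda/J,\ \kappa/J^4)\to\infty.$$
Chebyshev's inequality and (19) now show that $\|Y\|/\tau_0\to\infty$ in probability.

Finally, $\|Y\|\le\sqrt r\,\widehat\sigma+|S|/\sqrt r$. Apply Theorem 4.2 with $\omega_n=\sqrt r$ and arbitrarily large $z$. It gives $\|Y\|\le2\sqrt r\,\widehat\sigma+\tau_0$ with probability tending to 1. Hence $\sqrt r\,\widehat\sigma/\tau_0\to\infty$ in probability, which is (5). ■

## REFERENCES

[1] R. R. Bahadur and L. J. Savage. 1956. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

[2] K. Basu and R. Mukherjee. 2017. Asymptotic normality of scrambled geometric net quadrature. *Ann. Statist.* 45, 1759–1788.

[3] V. Bentkus and D. Dzindzalieta. 2015. A tight Gaussian bound for weighted sums of Rademacher random variables. *Bernoulli* 21, 1231–1237.

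[4] V. Bentkus and F. Götze. 1996. The Berry–Esseen bound for Student's statistic. *Ann. Probab.* 24, 491–503.

[5] P. Billingsley. 1995. *Probability and Measure* (3rd ed.). Wiley, New York.

[6] A. Bonami. 1970. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 335–402.

[7] B. Efron. 1969. Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64, 1278–1302.

[8] C.-G. Esseen. 1968. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 290–308.

[9] H. Finner. 1992. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1893–1901.

[10] E. Giné and R. Nickl. 2010. Confidence bands in density estimation. *Ann. Statist.* 38, 1122–1170.

[11] J. A. Hartigan. 1969. Using subsample values as typical values. *J. Amer. Statist. Assoc.* 64, 1303–1317.

[12] Z. He and L. Zhu. 2019. Asymptotic normality of extensible grid sampling. *Stat. Comput.* 29, 53–65.

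[13] F. J. Hickernell and Ll. A. Jiménez Rugama. 2014. Reliable adaptive cubature using digital sequences. arXiv:1410.8615.

[14] A. Jain, F. J. Hickernell, A. B. Owen, and A. G. Sorokin. 2025. Empirical Bernstein and betting confidence intervals for randomized quasi-Monte Carlo. arXiv:2504.18677.

[15] P. L'Ecuyer, D. Munger, and B. Tuffin. 2010. On the distribution of integration error by randomly-shifted lattice rules. *Electron. J. Stat.* 4, 950–993.

[16] P. L'Ecuyer, M. K. Nakayama, A. B. Owen, and B. Tuffin. 2023. Confidence intervals for randomized quasi-Monte Carlo estimators. In *Proceedings of the 2023 Winter Simulation Conference*. IEEE.

[17] W.-L. Loh. 2003. On the asymptotic distribution of scrambled net quadrature. *Ann. Statist.* 31, 1282–1324.

[18] J. Matoušek. 1998. On the $L_2$-discrepancy for anchored boxes. *J. Complexity* 14, 527–556.

[19] M. K. Nakayama and B. Tuffin. 2024. Sufficient conditions for central limit theorems and confidence intervals for randomized quasi-Monte Carlo methods. *ACM Trans. Model. Comput. Simul.* 34.

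[20] A. B. Owen. 1997. Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.* 34, 1884–1910.

[21] A. B. Owen. 2026. Randomized quasi-Monte Carlo integration. arXiv:2608.17143.

[22] Z. Pan. 2024. Automatic optimal-rate convergence of randomized nets using median-of-means. arXiv:2411.01397.

[23] Z. Pan. 2025. Quasi-Monte Carlo confidence intervals using quantiles of randomized nets. arXiv:2504.19138.

[24] Z. Pan and A. B. Owen. 2021. The nonzero gain coefficients of Sobol's sequences are always powers of two. arXiv:2106.10534.

[25] Z. Pan and A. B. Owen. 2024. Skewness of a randomized quasi-Monte Carlo estimate. arXiv:2405.06136.

[26] V. V. Petrov. 1995. *Limit Theorems of Probability Theory*. Oxford University Press.

[27] K. Suzuki. 2025. Coarse scrambling for Sobol' and Niederreiter sequences. arXiv:2510.02111.

[28] S. Tezuka. 2013. On the discrepancy of generalized Niederreiter sequences. *J. Complexity* 29, 240–247.
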